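# A Short Proof of Two Hybrid Convergence Theorems for the Split Common Fixed Point Problem with Generalized Demimetric Mappings

Claude

*Autonomous unpublished manuscript*

Takahashi, Wen and Yao proved two strong convergence theorems for hybrid methods applied to a solvable split common fixed point problem. The mappings are generalized demimetric and satisfy a demiclosedness condition, the step sizes obey explicit bounds, and the iterates lie in a Hilbert space or in a uniformly convex and smooth Banach space. We give a short proof of both theorems. Its main observation is that two consecutive iterates, and any weak cluster point that solves the problem, lie in one cap of a ball, and that the diameters of these caps tend to zero. Neither the convexity of the solution set nor the Kadec-Klee property is invoked, and the second space only has to be smooth.

*Keywords:* Split common fixed point problem, generalized demimetric mapping, hybrid method, metric projection, uniform convexity.

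*2020 Mathematics Subject Classification:* 47H09, 47J26.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J_E$, and write $F(U)$ for the fixed point set of a mapping $U\colon E\to E$. Given a real number $\theta\neq0$, Kawasaki and Takahashi [9] call $U$ *$\theta$-generalized demimetric* when $F(U)\ne\emptyset$ and

$$\|x-Ux\|^2\le\theta\langle x-q,J_E(x-Ux)\rangle,\qquad \forall x\in E,\ q\in F(U).\tag{1}$$

This extends the demimetric mappings of [15]. A sequence $\{U_n\}$ of mappings with a common fixed point satisfies *condition* (I) [2] if, whenever $\{v_n\}$ is bounded and $v_n-U_nv_n\to0$, all weak cluster points of $\{v_n\}$ lie in $\bigcap_nF(U_n)$.

The split common fixed point problem [6, 11] asks for a fixed point in one space whose image under a linear operator is a fixed point in another. We study it under the following assumption.

**(A)** $E$ is a uniformly convex and smooth Banach space, $V$ is a smooth Banach space, and $A\colon E\to V$ is a nonzero bounded linear operator with adjoint $A^*$. For each $n$, the mapping $S_n\colon E\to E$ is $\theta_n$-generalized demimetric and $T_n\colon V\to V$ is $\tau_n$-generalized demimetric. Both $\{S_n\}$ and $\{T_n\}$ satisfy condition (I), and

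$$\mathbf G:=\bigcap_nF(S_n)\cap A^{-1}\Big(\bigcap_nF(T_n)\Big)\neq\emptyset .$$

Takahashi, Wen and Yao [16] gave two algorithms for finding a point of $\mathbf G$. Both start from an arbitrary $x_1\in E$ and, for real parameters $\gamma_n,\mu_n$, begin step $n$ by forming

$$\begin{cases}
s_n=x_n-\gamma_nJ_E^{-1}A^*J_V(Ax_n-T_nAx_n),\\
t_n=(1-\mu_n)s_n+\mu_nS_ns_n,\\
Q_n=\{z\in E:\langle x_n-z,J_E(x_1-x_n)\rangle\ge0\}.
\end{cases}\tag{2}$$

Up to the names of the intermediate points and sets, their main results are the following. Here $P$ denotes the metric projection.

**Theorem 1.1.** ([16, Theorem 3.2]) *Assume* (A), *with $E$ a Hilbert space and $V$ strictly convex and reflexive. Generate $\{x_n\}$ by* (2), *with $\gamma_n=r_nh_n$ and $\mu_n=\lambda_n$, and by*

$$\begin{cases}
y_n=(1-\alpha_n)x_n+\alpha_nt_n,\\
C_n=\{z\in E:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_n\cap Q_n}x_1 .
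\end{cases}\tag{3}$$

*Suppose that real sequences $\{\alpha_n\},\{r_n\},\{h_n\},\{k_n\},\{\lambda_n\}$ and constants $a,b,c,d,e,f,\lambda_0$ satisfy, for all $n$,*

$$\theta_nk_n>0,\qquad\tau_nh_n>0,\qquad 0<a\le\alpha_n\le1,\qquad 0<b\le|h_n|\le c,$$

$$0<d\le r_n\le e<f\le\frac{2}{\tau_nh_n\|A\|^2},\qquad 0<\frac{\lambda_n}{k_n}\le\frac2{\theta_nk_n},\qquad 0<\lambda_0\le|\lambda_n| .$$

*Then $x_n\to P_{\mathbf G}x_1$ in norm.*

**Theorem 1.2.** ([16, Theorem 3.3]) *Assume* (A), *with $V$ uniformly convex. Generate $\{x_n\}$ by* (2), *with $\gamma_n=r_nh_n$ and $\mu_n=k_n$, and by*

$$\begin{cases}
C_n=\{z\in E:\langle s_n-z,J_E(x_n-s_n)\rangle\ge0\},\\
D_n=\{z\in E:\theta_n\mu_n\langle s_n-z,J_E(s_n-t_n)\rangle\ge\|s_n-t_n\|^2\},\\
x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_1 .
\end{cases}\tag{4}$$

*Suppose that real sequences $\{r_n\},\{h_n\},\{k_n\}$ and constants $a,b,c,d$ satisfy, for all $n$,*

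$$0<\theta_nk_n\le c,\quad\tau_nh_n>0,\quad 0<a\le|h_n|,\quad 0<b\le|k_n|,\quad 0<d\le r_n\le\frac1{\tau_nh_n\|A\|^2}.$$

*Then $x_n\to P_{\mathbf G}x_1$ in norm.*

These algorithms are instances of the hybrid method, which goes back to Haugazeau [8] and was developed in [12, 13]. Abstract convergence principles for it were given by Combettes [7], who uses uniform convexity in reflexive spaces, and by Bauschke and Combettes [4]. A concise Hilbert space version is [1, Proposition 2.1], and a recent stochastic one is [10, Theorem 3.1].

The proofs in [1, 10, 16] follow one route. They take a closed convex solution set, project $x_1$ onto it, and show that $x_n-x_{n+1}\to0$. A second argument identifies the weak cluster points with that projection, and the Kadec-Klee property then gives strong convergence. For nested constraint sets the Kadec-Klee property can be replaced by a Cauchy sequence argument [3], but the sets in (3) and (4) need not be nested.

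In this paper we replace that route by a single diameter estimate (Lemma 3.1). It gives at once the relation $x_n-x_{n+1}\to0$, the strong convergence of the whole sequence, and the identification of the limit, and it needs only one weak cluster point in $\mathbf G$. The mappings enter through one chain of inequalities, shared by the two algorithms (Lemma 3.2). The auxiliary results on demimetric mappings [16, Lemmas 2.5–2.8] are not needed.

The individual estimates have known sources. The induction that opens Lemma 3.1 is standard [1, 4, 12, 13]. Small caps are a classical feature of uniformly convex balls, and the midpoint argument is applied to the pair $x_n,x_{n+1}$ in [16]. Lemma 3.2 is a Banach space form of the estimates for Landweber-type operators of Wang and Xu [17] and Cegielski [5, Theorem 8]. Our contribution is to apply the cap estimate to the iterates and the solutions together, and to organize both theorems around it.

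## 2. Preliminaries

All spaces are real. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. The facts in this section are textbook material; see [14].

In a smooth space, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$, and $J(tx)=tJx$ for every real $t$. A Hilbert space is identified with its dual, so that $J=I$ there. Since $\langle y,Jv\rangle\le\|y\|\|v\|$, for $c>0$ we have

$$\|v\|^2\le c\langle y,Jv\rangle\quad\Longrightarrow\quad\|v\|\le c\|y\| .\tag{5}$$

A space is *uniformly convex* if for every $\varepsilon>0$ there is $\delta>0$ such that $\|y\|,\|z\|\le1$ and $\|y-z\|\ge\varepsilon$ imply $\|(y+z)/2\|\le1-\delta$.

Let $E$ be uniformly convex and smooth. Then $J\colon E\to E^*$ is bijective, and every bounded sequence has a weak cluster point. If a set $K\subset E$ has exactly one point nearest to $x$, we denote that point by $P_Kx$. This is always the case when $K$ is nonempty, closed and convex, and then

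$$\langle P_Kx-z,J(x-P_Kx)\rangle\ge0,\qquad\forall z\in K.\tag{6}$$

Indeed, the left side is the derivative at $t=0$ of $\frac12\|x-P_Kx+t(P_Kx-z)\|^2$, and this function attains its minimum over $[0,1]$ at $0$.

## 3. Main results

We begin with the geometric part of the argument, in which no mappings appear.

**Lemma 3.1.** *Let $E$ be uniformly convex and smooth, let $G\subset E$ be any nonempty set, and let $x_1\in E$. At step $n$, choose a closed convex set $W_n\supset G$ and put $x_{n+1}=P_{W_n\cap Q_n}x_1$, with $Q_n$ as in* (2). *Then $\{x_n\}$ is well defined and bounded, and $x_n-x_{n+1}\to0$. If some weak cluster point $w$ of $\{x_n\}$ lies in $G$, then $x_n\to w$ and $w=P_Gx_1$.*

**Proof.** We have $Q_1=E$. If $G\subset Q_n$, then $x_{n+1}$ exists, and (6) gives $G\subset W_n\cap Q_n\subset Q_{n+1}$. So the sequence is well defined and $G\subset Q_n$ for all $n$.

Put $\ell_n=\|x_1-x_n\|$. A point $z\in Q_n$ satisfies $\ell_n^2\le\langle x_1-z,J_E(x_1-x_n)\rangle$, so by (5),

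$$\ell_n\le\|x_1-z\|,\qquad\forall z\in Q_n.\tag{7}$$

Taking $z=x_{n+1}$, and then $z\in G$, we see that $\ell_n$ increases to a finite limit $\ell$. Let $B$ be the closed ball with center $x_1$ and radius $\ell$. We claim that the caps $B\cap Q_n$ satisfy

$$\operatorname{diam}(B\cap Q_n)\to0 .$$

This is trivial if $\ell=0$. Otherwise, fix $\varepsilon>0$ and take $\delta$ from the definition of uniform convexity. If $y,z\in B\cap Q_n$ and $\|y-z\|\ge\varepsilon\ell$, then (7), applied to their midpoint, gives $\ell_n\le(1-\delta)\ell$. This is false for large $n$, which proves the claim.

The cap $B\cap Q_n$ contains $x_n$, $x_{n+1}$ and all of $B\cap G$. Hence $x_n-x_{n+1}\to0$, and $\{x_n\}$ converges to every point of $B\cap G$. Since $B$ is weakly closed, a weak cluster point $w\in G$ is such a point. Thus $x_n\to w$ and $B\cap G=\{w\}$, so $w$ is the unique point of $G$ nearest to $x_1$. □

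The next lemma treats the two steps in (2). For a constant $\kappa>0$, we impose

$$0<\gamma_n\tau_n\|A\|^2\le\kappa\quad(\forall n),\qquad\inf_n|\gamma_n|>0,\qquad\inf_n|\mu_n|>0 .\tag{8}$$

**Lemma 3.2.** *Assume* (A) *and* (8). *For any $n$, any $x_n\in E$ and any $p\in\mathbf G$, the points $s_n,t_n$ in* (2) *satisfy*

$$\|x_n-s_n\|^2\le\kappa\langle x_n-p,J_E(x_n-s_n)\rangle,\tag{9}$$

$$\|s_n-t_n\|^2\le\theta_n\mu_n\langle s_n-p,J_E(s_n-t_n)\rangle.\tag{10}$$

*If $\{x_n\}$ is any bounded sequence for which $x_n-s_n\to0$ and $s_n-t_n\to0$, then its weak cluster points lie in $\mathbf G$.*

**Proof.** Since $s_n-t_n=\mu_n(s_n-S_ns_n)$, inequality (10) is (1) for $S_n$ multiplied by $\mu_n^2$. Put $u_n=Ax_n-T_nAx_n$, so that $J_E(x_n-s_n)=\gamma_nA^*J_Vu_n$. By (1) for $T_n$,

$$\begin{aligned}
\|x_n-s_n\|^2\le\gamma_n^2\|A\|^2\|u_n\|^2&\le\gamma_n^2\|A\|^2\tau_n\langle Ax_n-Ap,J_Vu_n\rangle\\
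&=\gamma_n\tau_n\|A\|^2\langle x_n-p,J_E(x_n-s_n)\rangle .
\end{aligned}$$

By (8), the last pairing is nonnegative and its coefficient is at most $\kappa$. This gives (9), and also

$$\gamma_n^2\|A\|^2\|u_n\|^2\le\kappa\|x_n-p\|\,\|x_n-s_n\|.$$

Under the hypotheses of the last assertion, (8) therefore yields $Ax_n-T_nAx_n\to0$ and $s_n-S_ns_n=(s_n-t_n)/\mu_n\to0$. The sequences $\{Ax_n\}$ and $\{s_n\}$ are bounded, and $x_{n_i}\rightharpoonup w$ implies $Ax_{n_i}\rightharpoonup Aw$ and $s_{n_i}\rightharpoonup w$. Condition (I) for the two families gives $w\in\mathbf G$. □

For each algorithm it remains to check that its constraint sets contain $\mathbf G$, and that $x_n-s_n\to0$ and $s_n-t_n\to0$. We take the Hilbert space algorithm first.

**Theorem 3.3.** *Assume* (A), *with $E$ a Hilbert space, and* (8) *with $\kappa<2$. Suppose that $0<\theta_n\mu_n\le2$ and $0<a\le\alpha_n\le1$ for all $n$ and some constant $a$. Then* (2) *and* (3) *define a sequence that converges strongly to $P_{\mathbf G}x_1$.*

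**Proof.** Let $p\in\mathbf G$ and $\eta=2/\kappa-1>0$. By (9) and (10),

$$2\langle x_n-p,x_n-s_n\rangle\ge(1+\eta)\|x_n-s_n\|^2,\qquad2\langle s_n-p,s_n-t_n\rangle\ge\|s_n-t_n\|^2 .$$

Expanding the squares, we obtain

$$\|t_n-p\|^2\le\|s_n-p\|^2\le\|x_n-p\|^2-\eta\|x_n-s_n\|^2.\tag{11}$$

As $y_n$ lies on the segment from $x_n$ to $t_n$, it follows that $\|y_n-p\|\le\|x_n-p\|$. So $\mathbf G\subset C_n$. The set $C_n$ is a closed half-space or all of $E$, and Lemma 3.1 applies with $W_n=C_n$. Since $x_{n+1}\in C_n$,

$$\alpha_n\|x_n-t_n\|=\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0,\tag{12}$$

and so $x_n-t_n\to0$. By (11),

$$\eta\|x_n-s_n\|^2\le\|x_n-p\|^2-\|t_n-p\|^2\le2\|x_n-p\|\,\|x_n-t_n\| .\tag{13}$$

Thus $x_n-s_n\to0$, and then $s_n-t_n\to0$. The bounded sequence $\{x_n\}$ has a weak cluster point, which lies in $\mathbf G$ by Lemma 3.2. Lemma 3.1 gives $x_n\to P_{\mathbf G}x_1$. □

We turn to the algorithm in two Banach spaces.

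**Theorem 3.4.** *Assume* (A), *and* (8) *with $\kappa=1$. Suppose that $0<\theta_n\mu_n\le c$ for all $n$ and some constant $c$. Then* (2) *and* (4) *define a sequence that converges strongly to $P_{\mathbf G}x_1$.*

**Proof.** The closed convex sets $C_n$ and $D_n$ consist exactly of the points $p\in E$ that satisfy (9) and (10), respectively. So they contain $\mathbf G$, and Lemma 3.1 applies with $W_n=C_n\cap D_n$. They also contain $x_{n+1}$, so (5) gives

$$\|x_n-s_n\|\le\|x_n-x_{n+1}\|,\qquad\|s_n-t_n\|\le c\|s_n-x_{n+1}\|\le2c\|x_n-x_{n+1}\| .$$

Both bounds tend to $0$. The bounded sequence $\{x_n\}$ has a weak cluster point, which lies in $\mathbf G$ by Lemma 3.2. Lemma 3.1 gives $x_n\to P_{\mathbf G}x_1$. □

## 4. Applications

We first recover the two theorems of [16] by substituting their parameters.

**Proof of Theorem 1.1.** With $\gamma_n=r_nh_n$ and $\mu_n=\lambda_n$, we have $|\gamma_n|\ge bd$, $|\mu_n|\ge\lambda_0$ and

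$$0<\gamma_n\tau_n\|A\|^2\le\frac{2e}f<2,\qquad\theta_n\mu_n=\theta_nk_n\cdot\frac{\lambda_n}{k_n}\in(0,2].$$

Apply Theorem 3.3 with $\kappa=2e/f$. □

**Proof of Theorem 1.2.** With $\gamma_n=r_nh_n$ and $\mu_n=k_n$, we have $|\gamma_n|\ge ad$, $|\mu_n|\ge b$, $0<\gamma_n\tau_n\|A\|^2\le1$ and $0<\theta_n\mu_n\le c$. Apply Theorem 3.4. □

These proofs do not use the bound $|h_n|\le c$ of Theorem 1.1, nor any convexity or reflexivity assumption on $V$.

Because Lemma 3.1 asks for only one cluster point, it is enough to control the residuals along a subsequence. As an illustration, the next result allows choices such as $\alpha_n=n^{-1/2}$, which Theorem 1.1 excludes.

**Theorem 4.1.** *Theorem 3.3 remains true if its condition on $\{\alpha_n\}$ is replaced by $\alpha_n\in[0,1]$ and $\sum_n\alpha_n^2=\infty$, the other hypotheses being unchanged.*

**Proof.** The application of Lemma 3.1 and the inequalities (11)–(13) did not use the lower bound on $\alpha_n$. Since $x_{n+1}\in Q_n$, we have the standard estimate

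$$\|x_n-x_{n+1}\|^2\le\|x_1-x_{n+1}\|^2-\|x_1-x_n\|^2 .$$

Summing and using (12), we get $\sum_n\alpha_n^2\|x_n-t_n\|^2<\infty$. Hence $x_n-t_n\to0$ along some infinite set $N$ of indices. By (13), also $x_n-s_n\to0$ and $s_n-t_n\to0$ along $N$.

Fix $p\in\mathbf G$, and put $x_n'=x_n$ for $n\in N$ and $x'_n=p$ for $n\notin N$. Both steps in (2) leave $p$ fixed, so the last assertion of Lemma 3.2 applies to $\{x_n'\}$. Therefore a weak cluster point of the bounded subsequence $\{x_n\}_{n\in N}$ lies in $\mathbf G$, and Lemma 3.1 gives $x_n\to P_{\mathbf G}x_1$. □
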